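# A Matrix-Free Objective Penalty Method with Optimal Local Complexity Θ(log²(1/ε)) for Constrained Minimax Problems with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract** The objective penalty function of Li, Wu and Long replaces a constrained minimax problem by smooth problems with bounded parameters. These problems still become ill-conditioned near the solution, and we determine what this costs. We give a gradient descent method on their function that uses short and long steps and a fixed constraint penalty parameter. It needs no multipliers, subproblem solver or optimal value. Suppose that the nonsmooth exact penalty function grows quadratically at a solution and that the step parameters are small enough. Then the method comes within distance $\varepsilon$ of the solution in $O(\log^2(1/\varepsilon))$ gradient evaluations, without constraint qualifications or strict complementarity. The bound holds locally for $C^2$ data. It holds globally for convex problems with locally Lipschitz gradients, given a strict lower bound on the optimal value. We prove two matching worst-case lower bounds, in dimension polylogarithmic in $1/\varepsilon$. On the class covered by the local result, no deterministic method using function values and Jacobian–vector products has a better order. On well-conditioned strongly convex problems with linear equality constraints, no choice of step sizes and penalty parameters gives gradient descent a better order.

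**Keywords** Minimax problem · Objective penalty function · Gradient descent · Quadratic growth · Oracle complexity

## 1 Introduction

This paper concerns the constrained minimax problem

$$
\min_{x\in\mathbb R^n} F(x)=\max_{i\in I}f_i(x)\quad\text{s.t.}\quad g_j(x)\le 0,\ j\in J,\qquad h_l(x)=0,\ l\in L, \tag{P1}
$$

where the index sets are finite and all functions have locally Lipschitz gradients. Bounds on the variables, if any, are counted among the $g_j$.

Methods for (P1) either treat $F$ as a nonsmooth function, or smooth it, or pass to the equivalent problem

$$
\min_{(x,t)} t\quad\text{s.t.}\quad f_i(x)\le t,\ i\in I,\qquad g_j(x)\le0,\ j\in J,\qquad h_l(x)=0,\ l\in L. \tag{P2}
$$

Penalty methods for (P2) are attractive because they need only a gradient method for smooth functions. Their weakness is ill-conditioning. The quadratic penalty parameter must tend to infinity, and the usual complexity bounds are polynomial in $1/\varepsilon$ [1].

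Objective penalty functions keep their parameters bounded by penalizing the excess of the objective over a target $M$. They go back to Morrison [2] and were developed in [3, 4]. For (P2), Li, Wu and Long [5] proposed

$$
E(x,t;M,\rho)=\frac12[(t-M)^+]^2+\frac\rho2\Big\{\sum_{i\in I}[(f_i(x)-t)^+]^2+\sum_{j\in J}[g_j^+(x)]^2+\sum_{l\in L}h_l^2(x)\Big\}. \tag{1.1}
$$

Their aim was to solve (P1) by ordinary gradient methods while avoiding ill-conditioning, but they did not bound the number of gradient steps. Bounded parameters do not by themselves settle the matter. When $M$ is just below the optimal value $t^*$, the curvature of $E$ is typically of order one across the active constraints and of order $t^*-M$ along them. We therefore ask how many gradients of $E$ are really needed, and whether other methods of similar cost per iteration can do better.

We assume that a feasible point $x^*$, with $t^*=F(x^*)$, satisfies the quadratic growth condition

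$$
F(x)+\Lambda\nu(x)\ge t^*+\mu\|x-x^*\|^2\quad\text{for all $x$ near $x^*$}. \tag{1.2}
$$

Here $\Lambda,\mu>0$, $\nu(x)=\|(g^+(x),h(x))\|$, and all norms are Euclidean. Without constraints, (1.2) is quadratic growth of $F$. At a Karush–Kuhn–Tucker (KKT) point, it follows from the second-order sufficient condition in which the multiplier may depend on the direction. We prove three results.

1. Under (1.2), gradient descent on $E$ with fixed $\rho$, small enough step parameters and a simple rule for $M$ reaches accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ steps. This holds locally for $C^2$ data. For convex problems it holds from any point and any initial target below $t^*$ (Theorem 2.1).
2. On the class of problems for which the local result holds with fixed constants, every deterministic matrix-free method needs $\Omega(\log^2(1/\varepsilon))$ evaluations in the worst case (Theorem 3.1). This includes matrix-free multiplier, conjugate gradient and quasi-Newton methods.
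3. For gradient descent on penalty functions, the same lower bound holds already for well-conditioned strongly convex problems with linear equality constraints. It holds even if all step sizes and penalty parameters are chosen with full knowledge of the problem (Theorem 3.2).

Fast local rates are known under stronger assumptions or with more expensive iterations. Fernández and Solodov [6] prove linear convergence of the outer iterations of the augmented Lagrangian method when one multiplier satisfies the second-order sufficient condition. Anitescu [7] obtains a linear rate under quadratic growth and the Mangasarian–Fromovitz condition, solving a quadratic program at each iteration. Curtis, Guo and Robinson [8] obtain a local linear rate for equality constraints with a Jacobian of full rank, through gradient descent on Fletcher's penalty function. Davis and Jiang [9] obtain a nearly linear rate from subgradients alone. For a maximum of smooth functions, they assume strict complementarity and affine independence of the active gradients.

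Mixing short and long gradient steps is also a known idea. Luenberger [10] exploited the two clusters of eigenvalues of a penalty Hessian. Nested steps are used in [11] for sums of functions on orthogonal subspaces and in [12] for consensus constraints. The closest work is that of Davis, Drusvyatskiy and Jiang [13], who obtain $O(\log^2(1/\varepsilon))$ for smooth functions with fourth-order growth by alternating short steps with Polyak steps. Davis and Drusvyatskiy [14] simplify the convex case and choose the step by comparing the gradient with a power of the function value.

We borrow the alternation and this type of test. The analyses in [13, 14] rely on the Hessian at a minimizer, whereas $E$ is in general not twice differentiable and its minimizer moves with $M$. Our proof uses Hoffman's error bound [15] on the cone of multipliers instead. This is why no constraint qualification or strict complementarity is needed.

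Section 2 presents the algorithm and its convergence. Section 3 proves the lower bounds, and Section 4 concludes.

## 2 A Gradient Method on the Objective Penalty Function

Fix $\rho>0$ and assume (1.2). We treat two cases. In the *convex case*, the $f_i$ and $g_j$ are convex and the $h_l$ are affine. In the *$C^2$ case*, all data are twice continuously differentiable.

Write $z=(x,t)$, $z^*=(x^*,t^*)$ and

$$
c(z;M)=\big(t-M,\ \sqrt\rho\,(f_i(x)-t)_{i\in I},\ \sqrt\rho\,g(x),\ \sqrt\rho\,h(x)\big).
$$

Its Jacobian $c'(z)$ does not depend on $M$. All components except those of $h$ are called inequality components. Let $Y$ be the cone of vectors whose inequality components are nonnegative, and let $u=u(z;M)$ be the projection of $c(z;M)$ onto $Y$. Put

$$
r=r(z;M)=\|u\|,\qquad d=\|z-z^*\|,\qquad \Delta=t^*-M .
$$

Then $E=r^2/2$ and $\nabla E=c'(z)^Tu$. For $y\in Y$ and $\Delta\ge0$,

$$
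\langle u,c(z;M)\rangle=r^2,\qquad \langle y,c(z;M)\rangle\le\langle y,u\rangle,\qquad \langle y,c(z^*;M)\rangle\le\|y\|\Delta. \tag{2.1}
$$

Let $Y^*=\{y\in Y: c'(z^*)^Ty=0\}$. For $u\in Y$, let $Y^*(u)$ consist of those $y\in Y^*$ that vanish in every inequality component in which $u$ vanishes.

**Proposition 2.1** *Let $\bar\Delta>0$. Let $R>0$ be arbitrary in the convex case and small enough in the $C^2$ case. There are $\sigma\in(0,1]$ and $K,H\ge1$ such that the following hold for $0\le\Delta\le\bar\Delta$.*

*(a) $r\ge\sigma(\Delta+d^2)$ whenever $d\le R$.*

*(b) On the ball $d\le R+1$, we have $r\le K$ and $\|c'\|\le K$, and $c'$ is $K$-Lipschitz.*

*(c) $\operatorname{dist}(u,Y^*(u))\le H\|c'(z^*)^Tu\|$ for all $u\in Y$.*

*(d) In the $C^2$ case, whenever $d\le R$,*
$$
\big\|(c'(z)+c'(z^*))(z-z^*)-2\big(c(z;M)-c(z^*;M)\big)\big\|\le r/2 .
$$

*In the convex case, the sublevel sets of $r(\cdot\,;t^*)$ are bounded.*

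*Proof* Put $G=F+\Lambda\nu-t^*$ and $C_0=1+(1+\Lambda)/\sqrt\rho$. We have $t-M\le r$, $F(x)-t\le r/\sqrt\rho$ and $\nu(x)\le r/\sqrt\rho$. Hence, wherever $G(x)\ge0$,

$$
\Delta+G(x)\le C_0r,\qquad |t-t^*|\le C_0r. \tag{2.2}
$$

Together with (1.2), this gives (a) for small $R$.

In the convex case $G$ is convex. If (1.2) holds on a ball of radius $s_0$, then $G(x)\ge\mu\min\{s^2,s_0s\}$ for all $x$, where $s=\|x-x^*\|$. So (2.2) gives (a) for every $R$, as well as the last assertion.

Part (b) follows from compactness. There are finitely many cones $Y^*(u)$, and $u$ satisfies all the linear conditions defining $Y^*(u)$ except possibly $c'(z^*)^Tu=0$. Thus (c) follows from Hoffman's theorem [15]: the distance to the nonempty solution set of a finite linear system is at most a constant times the residual. Finally, the left side of (d) is independent of $M$ and is $o(d^2)$ by Taylor's formula. So (d) follows from (a) after decreasing $R$. □

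We will often take $y$ to be the projection of $u=u(z;M)$ onto the cone $Y^*(u)$. By (b) and (c), for $d\le R$ it satisfies

$$
\langle y,c(z;M)\rangle=\langle y,u\rangle=\|y\|^2=r^2-\|u-y\|^2,\qquad \|u-y\|\le H(\|\nabla E\|+Kdr). \tag{2.3}
$$

Put $\ell=0$ in the convex case and $\ell=K/2$ in the $C^2$ case. Convexity or Taylor's formula, combined with (2.1), gives

$$
\langle\nabla E,z-z^*\rangle\ge r(r-\Delta-\ell d^2). \tag{2.4}
$$

### 2.1 Short Steps and Long Steps

In this subsection $d\le R$, $0<\Delta\le\bar\Delta$ and $0<\eta\le1/(4K^2)$. For fixed $M$, define

$$
\varphi(z)=\max\{\langle y,c(z;M)\rangle: y\in Y^*,\ \|y\|\le1\},\qquad D(z)=r^2-\varphi(z)^2 .
$$

By (2.1), $0\le\varphi\le r$, so $0\le D\le r^2$. One may regard $D$ as the part of the squared residual that a linear correction can remove. Short steps reduce it at a rate independent of $\Delta$. Put

$$
\theta=\Big(1-\frac{\eta}{4H^2}\Big)^{1/3}.
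$$

**Lemma 2.1** *Let $z_+=z-\eta\nabla E$ and $d_+=\|z_+-z^*\|$.*

*(i) $d_+^2\le d^2-\eta r^2+2\eta r(\Delta+\ell d^2)\le d^2+(\Delta+\ell d^2)^2$.*

*(ii) If $\|\nabla E\|\ge8Kdr$, then $\frac\eta2\|\nabla E\|^2\le D(z)$ and $D(z_+)\le\theta^3D(z)$.*

*Proof* (i) Expand $d_+^2$, and use (2.4) and $\eta\|\nabla E\|^2\le\eta K^2r^2\le r^2$. The second inequality follows by maximizing over $r$.

(ii) The step has length at most $1/4$, so it stays in the ball $d\le R+1$. On this ball $\nabla E$ is $2K^2$-Lipschitz. Hence

$$
r(z_+;M)^2\le r^2-\eta\|\nabla E\|^2 .
$$

Let $\hat y$ attain $\varphi(z)$. The gradient of $\langle\hat y,c(\cdot\,;M)\rangle$ is $K$-Lipschitz and vanishes at $z^*$. Therefore

$$
\varphi(z_+)\ge\varphi(z)-Kd\eta\|\nabla E\|-\tfrac12K\eta^2\|\nabla E\|^2 .
$$

Since $0\le\varphi(z)\le r\le K$,

$$
\varphi(z)^2-\varphi(z_+)^2\le2\varphi(z)\big(\varphi(z)-\varphi(z_+)\big)\le2Kdr\eta\|\nabla E\|+K^2\eta^2\|\nabla E\|^2\le\tfrac\eta2\|\nabla E\|^2 .
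$$

It follows that $0\le D(z_+)\le D(z)-\frac\eta2\|\nabla E\|^2$, which proves the first claim.

The vector $y$ in (2.3) shows that $\varphi(z)\ge\|y\|$. Thus $D(z)\le\|u-y\|^2\le2H^2\|\nabla E\|^2$, and the second claim follows. □

When the gradient is small relative to $r^{3/2}$, a much longer step is safe.

**Lemma 2.2** *Let $\alpha>0$ and $\alpha\|\nabla E\|^2\le r^3$. In the $C^2$ case, suppose also that*

$$
H\big(\sqrt{r/\alpha}+Kd\big)\le\frac{\sigma}{2K}. \tag{2.5}
$$

*Then $z_+=z-(\alpha/r)\nabla E$ satisfies $\|z_+-z^*\|^2\le d^2-\alpha r+4\alpha\Delta$.*

*Proof* The squared length of the step is at most $\alpha r$. So, with $e=z-z^*$, it suffices to prove

$$
\langle\nabla E,e\rangle\ge r^2-2r\Delta. \tag{2.6}
$$

In the convex case this follows from (2.4).

In the $C^2$ case, put
$$
b=c(z;M)-c(z^*;M),\qquad p=b-c'(z^*)e,\qquad \tilde p=c'(z)e-b .
$$
By (a), (b) and (d), $\|p\|\le Kd^2/2\le Kr/(2\sigma)$ and $\|\tilde p-p\|\le r/2$.

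Take $y$ as in (2.3). By (2.5), $\|u-y\|\le\sigma r/(2K)\le r/2$, so $3r^2/4\le\|y\|^2\le r^2$. Since $c'(z^*)^Ty=0$, relations (2.1) and (2.3) give

$$
\langle y,p\rangle=\langle y,b\rangle\ge\tfrac34r^2-r\Delta .
$$

Consequently,

$$
\begin{aligned}
\langle\nabla E,e\rangle&=\langle u,b\rangle+\langle y,p\rangle+\langle u-y,p\rangle+\langle u,\tilde p-p\rangle\\
&\ge(r^2-r\Delta)+(\tfrac34r^2-r\Delta)-\tfrac14r^2-\tfrac12r^2 ,
\end{aligned}
$$

which is (2.6). □

### 2.2 The Algorithm and Its Complexity

The two lemmas lead to the following gradient descent on the objective penalty (GDOP). The update of $M$ is a damped form of Morrison's update [2].

**GDOP Algorithm:**

- **Step 0** Choose $\rho,\eta,\alpha>0$, a point $z_0=(x_0,t_0)$ and a target $M_0$. Set $k:=0$.
- **Step 1** Compute $r_k=\sqrt{2E(z_k;M_k,\rho)}$ and $\nabla E_k=\nabla_zE(z_k;M_k,\rho)$. If $r_k=0$, stop. If $\alpha\|\nabla E_k\|^2>r_k^3$, go to Step 2. Otherwise go to Step 3.
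- **Step 2** (Short step) Set $z_{k+1}:=z_k-\eta\nabla E_k$ and $M_{k+1}:=M_k$. Increase $k$ and return to Step 1.
- **Step 3** (Long step) Set $z_{k+1}:=z_k-(\alpha/r_k)\nabla E_k$ and $M_{k+1}:=M_k+\alpha^2r_k$. Increase $k$ and return to Step 1.

**Theorem 2.1** *Assume (1.2) and fix $\rho>0$. Consider either of the following situations.*

*(i) In the convex case, $z_0$ and $M_0<t^*$ are arbitrary, $\eta$ is small enough, and $\alpha$ is small enough given $\eta$.*

*(ii) In the $C^2$ case, $\eta$ is small enough, $\alpha$ is small enough given $\eta$, and*
$$
M_0<t^*,\qquad \|z_0-z^*\|^2\le t^*-M_0\le\delta,
$$
*where $\delta>0$ is small enough given $\eta$ and $\alpha$.*

*Then $r_k>0$ for all $k$, and there is $C_*$ such that, for every $\varepsilon\in(0,1/2]$,*

$$
\|z_k-z^*\|\le\varepsilon\quad\text{and}\quad 0<t^*-M_k\le\varepsilon\qquad\text{for all } k\ge C_*\ln^2(1/\varepsilon).
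$$

*Proof* Write $d_k=\|z_k-z^*\|$ and $\Delta_k=t^*-M_k$.

*Choice of constants.* In (i), put $\bar\Delta=\Delta_0$, $Q=d_0^2/\Delta_0$ and

$$
R_1=\sup\{\|z-z^*\|:r(z;t^*)\le4\Delta_0\},\qquad R^2=\max\{d_0^2,\ R_1^2+4\Delta_0+\Delta_0^2\}.
$$

In (ii), put $\bar\Delta=Q=1$ and take $R$ from Proposition 2.1. In both cases let $\sigma,K,H$ be the resulting constants, and let $\eta\le1/(4K^2)$. Define

$$
B=\frac{(2K^4/\eta)^{1/3}}{\sigma(1-\theta)},\qquad C=\frac{2(B+5)}{\sigma}+Q,
$$

and require $\alpha\le\sigma/(64K^2C)$.

We have $r\le\Delta+Kd$ for $d\le R$. So in (ii) we can choose $\delta\le1$ such that $0<\Delta\le\delta$ and $d^2\le C\Delta$ imply $d\le R$, inequality (2.5), and

$$
\Big(\frac{r}{\alpha K^2}\Big)^{2/3}(1+\ell C)^2\le1. \tag{2.7}
$$

At a short step, $r^3<\alpha\|\nabla E\|^2\le\alpha K^2r^2$, so $r<\alpha K^2$. Hence (2.7) also holds at every short step in (i), where $\ell=0$.

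*The invariants.* We prove by induction that

$$
0<\Delta_k\le\Delta_0,\qquad d_k\le R,\qquad d_k^2\le C\Delta_k \tag{2.8}
$$

for all $k$, and that

$$
d_k^2\le(C-B\alpha)\Delta_k \tag{2.9}
$$

for $k=0$ and immediately after each long step. Both hold for $k=0$.

In (ii), the bound $d_k\le R$ follows from the other two bounds in (2.8). In (i), Lemmas 2.1(i) and 2.2 show that $d^2$ can increase only when $r<4\Delta_0$, and then by at most $4\Delta_0+\Delta_0^2$. So $d_k\le R$ is preserved there too.

*Short steps.* A run of consecutive short steps begins at an index $k$ where (2.9) holds. Suppose that steps $k,\dots,k+N-1$ are short and that (2.8) holds at these indices. Put $\Delta=\Delta_k$. For $0\le j<N$,

$$
\|\nabla E_{k+j}\|^2>\frac{r_{k+j}^3}{\alpha}\ge\frac{\sigma\Delta}{\alpha}r_{k+j}^2\ge(8Kd_{k+j}r_{k+j})^2 .
$$

Lemma 2.1(ii) therefore applies to each of these steps and gives

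$$
(\sigma\Delta)^3\le r_{k+j}^3<\alpha\|\nabla E_{k+j}\|^2\le\frac{2\alpha}{\eta}\,r_k^2\,\theta^{3j}. \tag{2.10}
$$

Taking cube roots and summing over $j$, we obtain $N\Delta\le B\alpha\,(r_k/(\alpha K^2))^{2/3}$. By Lemma 2.1(i), (2.7) and (2.9),

$$
d_{k+N}^2\le d_k^2+N\Delta^2(1+\ell C)^2\le d_k^2+B\alpha\Delta\le C\Delta .
$$

So (2.8) holds at $k+N$.

*Long steps.* Suppose that step $k$ is long and (2.8) holds. Lemma 2.2, together with $C\alpha\le1/2$ and $r_k\ge\sigma d_k^2$, gives

$$
d_{k+1}^2+C\alpha^2r_k\le d_k^2-\frac\alpha2r_k+4\alpha\Delta_k\le\Big(1-\frac{\alpha\sigma}{2}\Big)C\Delta_k+4\alpha\Delta_k<(C-B\alpha)\Delta_k .
$$

Since $\Delta_{k+1}=\Delta_k-\alpha^2r_k$, it follows that $d_{k+1}^2<(C-B\alpha)\Delta_{k+1}$. In particular, $\Delta_{k+1}>0$. This completes the induction, and $r_k\ge\sigma\Delta_k>0$ for all $k$.

*Counting.* Each long step gives $\Delta_{k+1}\le(1-\sigma\alpha^2)\Delta_k$. So only $O(\ln(1/\varepsilon))$ long steps occur while $\Delta_k>\varepsilon$. By (2.10) and $r_k\le K$, each run of short steps during this time has length $O(\ln(1/\varepsilon))$. Thus, after $O(\ln^2(1/\varepsilon))$ steps, all iterates satisfy $\Delta_k\le\varepsilon$ and $d_k^2\le C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon^2/C$ finishes the proof. □

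**Remark 2.1** The thresholds on $\eta,\alpha,\delta$ and the constant $C_*$ depend on the problem only through $R,\sigma,K,H$ and upper bounds on $\bar\Delta$ and $Q$. They have no further dependence on the number of variables or functions.

### 2.3 The Growth Condition and the Choice of $M_0$

In the convex case, any strict lower bound on $t^*$ can serve as $M_0$. One can be obtained from a single $f_i$ as in [5, Sect. 2.3]. In the $C^2$ case, the choice $t_0=F(x_0)$, $M_0=t_0-\delta/2$ is admissible for every $x_0$ close enough to $x^*$.

The next criterion for (1.2) is standard in substance [16], and we include its short proof. Let $\mathcal L(x;\lambda)=\sum\lambda_if_i+\sum\lambda_jg_j+\sum\lambda_lh_l$. Call $p$ *critical* if, at $x^*$, we have $\nabla f_i^Tp\le0$ and $\nabla g_j^Tp\le0$ for all active $i,j$, and $\nabla h_l^Tp=0$ for all $l$.

**Proposition 2.2** *Let the data be $C^2$ and let $z^*$ be a KKT point of (P2). Suppose that for each critical $p\ne0$ some KKT multiplier $\lambda$ satisfies $p^T\nabla^2\mathcal L(x^*;\lambda)p>0$. Then (1.2) holds.*

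*Proof* Otherwise there are $x_k\to x^*$ with $F(x_k)+k\nu(x_k)<t^*+s_k^2/k$, where $s_k=\|x_k-x^*\|>0$. We may assume that $(x_k-x^*)/s_k\to p$. Every multiplier $\lambda$ satisfies $\mathcal L\le F+\|\lambda\|\nu$, and hence

$$
\tfrac12s_k^2\,p^T\nabla^2\mathcal L(x^*;\lambda)p+(k-\|\lambda\|)\nu(x_k)\le o(s_k^2).
$$

Thus $p^T\nabla^2\mathcal L(x^*;\lambda)p\le0$ for every $\lambda$, and $\nu(x_k)=O(s_k^2)$. The latter bound and $F(x_k)\le t^*+s_k^2$ show that $p$ is critical, a contradiction. □

**Remark 2.2** Here is an example of the type given in [7]. On $\mathbb R^2$, let $f_i(x)=3(a_i^Tx)^2-2\|x\|^2$, where $a_1,a_2,a_3$ are unit vectors at angles $0,\pi/3,2\pi/3$. Then $F(x)\ge\|x\|^2/4$, so Theorem 2.1(ii) applies at $x^*=0$. Every direction is critical, and every convex combination of the Hessians has negative trace. Hence no single multiplier satisfies the second-order condition used in [6].

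## 3 Lower Complexity Bounds

### 3.1 A Lower Bound for All Deterministic Matrix-Free Methods

A *matrix-free method* works in rounds. In each round it chooses $x$ and receives the values of all $f_i,g_j,h_l$ at $x$. It then chooses vectors $p$ and $y$. It receives the product of the Jacobian of these functions at $x$ with $p$, and the product of the transposed Jacobian with $y$. Its memory and its other computations are unrestricted. One step of GDOP takes one round.

Let $\mathcal D(K)$ be the class of problems with $C^2$ data that satisfy (1.2) and properties (a)–(d) of Proposition 2.1 with
$$
\rho=R=\bar\Delta=1,\qquad H=1/\sigma=K .
$$
By Remark 2.1, Theorem 2.1(ii) holds on $\mathcal D(K)$ with common values of $\eta,\alpha,\delta,C_*$.

**Theorem 3.1** *There is an absolute constant $K$ with the following property. For every integer $T\ge2$ and every deterministic matrix-free method using fewer than $T^2$ rounds, there is a problem in $\mathcal D(K)$ with $t^*=0$ and $\|x^*\|\le2^{-T}$ on which the output $\hat x$ satisfies*

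$$
\|\hat x-x^*\|\ge4^{-T}.
$$

*The problem has $3T^2$ variables, one $C^\infty$ objective function and $3T^2$ quadratic equality constraints.*

The proof uses chain functions and adversarial rotations, as in [17–19]. The new ingredient is a chain of $T$ stages of length $T$. The scale of the solution only halves from one stage to the next, but a whole stage must be traversed to find its main coordinate.

*Proof* *The chain.* Order the coordinates $w_{j,i}$, $1\le j,i\le T$, of $w\in\mathbb R^{T^2}$ lexicographically. Put
$$
\delta_j=2^{-T-j},\qquad e_j=w_{j,T}-\delta_j\quad(1\le j\le T),\qquad e_0=0 .
$$
Define $q:\mathbb R^{T^2}\to\mathbb R^{T^2}$, with components in the same order, by

$$
q_{j,1}=w_{j,T}^2+\delta_j^2-2^{-j}w_{j,1}-\tfrac14e_{j-1}^2,\qquad q_{j,i}=w_{j,i-1}-\tfrac12w_{j,i}\quad(2\le i\le T).
$$

A telescoping sum gives

$$
q_{j,1}=e_j^2-\tfrac14e_{j-1}^2-2^{-j}\sum_{i=2}^T2^{2-i}q_{j,i}. \tag{3.1}
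$$

Hence $q$ vanishes at the point $w^*$ with $w^*_{j,i}=2^{i-T}\delta_j$, and $\|w^*\|\le2^{-T}$. Identity (3.1) also gives $|e_j^2-e_{j-1}^2/4|\le2\|q\|$, and therefore

$$
\max_je_j^2\le3\|q\|. \tag{3.2}
$$

Fix a $C^\infty$ function $\beta\ge0$ supported in $[-3/2,-1/2]$ with $\beta'(-1)=2$. Let $U,V$ be $3T^2\times T^2$ matrices with orthonormal columns, to be chosen later. With $w=U^Tx$ and $x_\perp=x-Uw$, consider the problem

$$
\min\ f(x)=\kappa\Big\{\|x_\perp\|^2+\sum_{j=1}^T\big[e_j^2+\delta_j^2\beta(e_j/\delta_j)\big]\Big\}\quad\text{s.t.}\quad h(x)=Vq(w)=0,
$$

where $\kappa>0$ is a small absolute constant. Its solution is $x^*=Uw^*$, with $t^*=0$ and $\nabla f(x^*)=0$.

*Membership in $\mathcal D(K)$.* Let $\bar q$ collect the linear components $q_{j,i}$, $i\ge2$. In each stage, the map from $w-w^*$ to $(q_{j,2},\dots,q_{j,T},e_j)$ is the identity minus one half of a shift. Its singular values lie in $[1/2,3/2]$. So, for $\|x-x^*\|\le1$,

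$$
\|x-x^*\|^2\le4\|\bar q\|^2+4\sum_je_j^2+\|x_\perp\|^2\le6\|h(x)\|+4f(x)/\kappa .
$$

This proves (1.2), and (a) follows from (2.2) with an absolute constant. The operator norms of $\nabla^2f$, $h''$ and $h'(x^*)$ are bounded by absolute constants, which gives (b).

By (3.1), the rows of $q'(w^*)$ lie in the row space of $\bar q'$. Hence the nonzero singular values of $h'(x^*)$ are at least $1/2$. For $u=(u_0,u_1,v)\in Y$ we have $c'(z^*)^Tu=(h'(x^*)^Tv,\ u_0-u_1)$. Replace $u_0$ and $u_1$ by their minimum, and replace $v$ by its projection onto $\ker h'(x^*)^T$. The resulting vector lies in $Y^*(u)$, and this proves (c) with $H=2$.

Polynomials of degree at most two contribute nothing to the left side of (d). That side therefore equals

$$
\kappa\Big|\sum_j\delta_j^2\big(s_j\beta'(s_j)-2\beta(s_j)\big)\Big|,\qquad s_j=e_j/\delta_j .
$$

A term can be nonzero only if $|e_j|\ge\delta_j/2$. Since the $\delta_j$ decrease geometrically, the expression is at most an absolute constant times $\kappa\max_je_j^2$. By (3.2), it is at most $\|h(x)\|/2\le r/2$ when $\kappa$ is small enough. This proves (d).

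*Information revealed in one round.* Let $Z_k$ be the span of the first $k$ coordinate vectors, with $Z_0=\{0\}$. For $w,p\in Z_{k-1}$ and $y\in Z_k$, we claim that

$$
q(w)\in Z_k,\qquad q'(w)p\in Z_k,\qquad q'(w)^Ty\in Z_k. \tag{3.3}
$$

The first inclusion follows from $\delta_j^2=\delta_{j-1}^2/4$ for $j\ge2$. For the other two, note that row $l$ of $q'(w)$ has entries only in positions $l-1$ and $l$, apart from a possible entry $2w_{j,T}$ in a later position. That entry vanishes unless its position is less than $k$.

Also, $\beta'(-1)=2$ implies that the derivative of $e_j^2+\delta_j^2\beta(e_j/\delta_j)$ vanishes at $w_{j,T}=0$. So the gradient of the sum in $f$ with respect to $w$ lies in $Z_{k-1}$ whenever $w$ does.

*Choice of $U$ and $V$.* We may assume that the method uses exactly $T^2-1$ rounds. Let $x_k,p_k$ be its choices in round $k$, and let $y_k$ be the weights it assigns to the constraints. We choose unit columns $U_k,V_k$ during round $k$.

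- Before returning the values, choose $V_k$ orthogonal to $V_1,\dots,V_{k-1}$ and to $y_1,\dots,y_{k-1}$.
- Before returning the products, choose $U_k$ orthogonal to $U_1,\dots,U_{k-1}$ and to all $x_i,p_i$ with $i\le k$.

At the end choose $V_{T^2}$ and $U_{T^2}$ by the same rules, with $x_{T^2}=\hat x$ and $p_{T^2}=0$. Dimension $3T^2$ is enough for all these choices.

The final matrices satisfy $U^Tx_k,U^Tp_k\in Z_{k-1}$ and $V^Ty_k\in Z_k$. By (3.3) and the observation about $f$, every answer depends only on columns already chosen when it is given. The answers are therefore those of the final problem. Finally,

$$
\|\hat x-x^*\|\ge|\langle U_{T^2},\hat x-x^*\rangle|=\delta_T=4^{-T}. \qquad\square
$$

**Remark 3.1** For large $T$, the start $z_0=0$, $M_0=-\delta$ is admissible in Theorem 2.1(ii) for these problems. So the local complexity of $\mathcal D(K)$ for deterministic matrix-free methods is $\Theta(\log^2(1/\varepsilon))$, and GDOP attains it. The lower bound holds even when $t^*$ is known.

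### 3.2 A Lower Bound for Gradient Descent on Regular Convex Problems

The problems above are nonconvex and degenerate. We now show that gradient descent needs the second logarithm even on regular convex problems.

Let $\mathcal C$ be the class of problems $\min\{f(x):Ax=0\}$, each with a starting point $x_0$, such that $f\in C^2$ and

- the eigenvalues of $\nabla^2f$ lie in $[1/2,3]$, and those of $AA^T$ lie in $[1,2]$;
- $\|\nabla f(x^*)\|\le1$ and $\|x_0-x^*\|\le2$.

Methods that store dual variables solve these problems in $O(\log(1/\varepsilon))$ rounds [20].

Theorem 2.1(i) holds on $\mathcal C$ with absolute constants. To see this, take $\rho=1$, $t_0=f(x_0)$ and $M_0=t_0-9$. Since $|f(x_0)-t^*|\le8$, we have $1\le\Delta_0\le17$. The multiplier satisfies $\|\lambda\|\le1$, so (1.2) holds everywhere with $\Lambda=1$ and $\mu=1/4$. This bounds $R,K,1/\sigma$ and $Q$. For $u=(u_0,u_1,v)$, the vector $\min\{u_0,u_1\}(1,1,\lambda)$ proves (c) with $H=3$.

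On $\mathcal C$, a gradient step on $E$, with any step size and any $M$ and $\rho$, changes $x$ by

$$
x_{k+1}=x_k-a_k\nabla f(x_k)-b_kA^TAx_k,\qquad a_k,b_k\in\mathbb R. \tag{3.4}
$$

The same is true for the classical quadratic penalty function.

Let $\Gamma_N=\{1+i/N:0\le i\le N\}$.

**Lemma 3.1** *If $P(s,\tau)$ has degree at most $m$ in each variable and $1\le m\le N$, then*

$$
|P(s,\tau)|\le e^{7m}\max_{\Gamma_N^2}|P|\qquad\text{for all complex } s,\tau \text{ with } |s|,|\tau|\le1 .
$$

*Proof* Choose $m+1$ equally spaced points of $\Gamma_N$ with spacing $\lfloor N/m\rfloor/N\ge1/(2m)$. On the unit disc, the absolute values of their Lagrange polynomials sum to at most

$$
\sum_{i=0}^m\frac{(6m)^m}{i!\,(m-i)!}=\frac{(12m)^m}{m!}\le(12e)^m .
$$

Interpolate in both variables and use $(12e)^2<e^7$. □

**Theorem 3.2** *There is an absolute constant $c_0>0$ such that, for every small enough $\varepsilon>0$, some problem in $\mathcal C$ with $O(\ln^4(1/\varepsilon))$ variables has the following property. For all real $a_k,b_k$, the iterates (3.4) satisfy $\|x_k-x^*\|>\varepsilon$ for every $k\le c_0\ln^2(1/\varepsilon)$.*

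*Proof* *The problem.* Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Fix a bounded $C^\infty$ function $\psi$ with $\psi(s)=s$ on $[-2,2]$, $|\psi'|\le1$ and $|\psi''|\le1/4$. Let $\gamma\in(0,1/2]$ be a small absolute constant. Put

$$
\delta_j=\gamma^j\sqrt\varepsilon,\qquad c_0=\frac1{100\ln(1/\gamma)},\qquad N=\lfloor c_0\ln^2(1/\varepsilon)\rfloor,
$$

and let $T$ be the largest integer with $\delta_T>\varepsilon$.

The variable is $x=(\xi,v,w)$, where $\xi\in\mathbb R^T$ and $v,w$ are indexed by $(s,\tau)\in\Gamma_N^2$. With the convention $\xi_0=\delta_0$, define

$$
\Psi(\xi)=\sum_{j=1}^T\delta_j^2\,\chi(\xi_{j-1}/\delta_{j-1})\,\psi(\xi_j/\delta_j),
$$

$$
f(x)=\frac12\|\xi\|^2+\sum_{s,\tau}\Big[\frac\tau2(v_{s,\tau}^2+w_{s,\tau}^2)+\frac{v_{s,\tau}}{N+1}\Big]-\chi\Big(1-\frac{\|v\|^2}{\delta_0^2}\Big)\Psi(\xi).
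$$

The constraints are $\sqrt s\,v_{s,\tau}=0$ and $\sqrt s\,w_{s,\tau}=0$. The starting point has $\xi=0$, $v=0$ and $w_{s,\tau}=1/(N+1)$.

With absolute implied constants,
$$
|\Psi|=O(\gamma^2\delta_0^2),\qquad |\partial_j\Psi|\le(1+O(\gamma^2))\delta_j,\qquad \|\nabla\Psi\|=O(\gamma\delta_0).
$$
The matrix $\nabla^2\Psi$ is tridiagonal. Its diagonal entries have size at most $1/4+O(\gamma^2)$, and its other entries are $O(\gamma)$. The factor multiplying $\Psi$ has gradient $O(\delta_0^{-1})$ and Hessian $O(\delta_0^{-2})$. We can therefore fix $\gamma$ so that:

- the Hessian of the last term of $f$ has norm at most $1/2$;
- $|\partial_j\Psi|\le2\delta_j$ for all $j$;
- the gradient of the last term with respect to $v$ is $\omega(x)v$, where $|\omega(x)|\le1$ and $\omega(x)=0$ for $\|v\|\ge\delta_0$.

The solution has $\xi_j=\delta_j$ and $v=w=0$, and the problem belongs to $\mathcal C$.

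Suppose that some iterate with $k\le N$ is within $\varepsilon$ of $x^*$. By appending zero steps we may assume $k=N$. At time $N$ we then have $\xi_T\ne0$ and $\|w\|\le1$. Put $\beta_k=\max\{1,|a_k|,|b_k|\}$.

*An upper bound on the product of the steps.* The polynomial
$$
W(s,\tau)=\prod_{k<N}(1-a_k\tau-b_ks)
$$
equals $(N+1)w_{s,\tau}$ at time $N$. So $|W|\le N+1$ on $\Gamma_N^2$.

We use Mahler's measure [21], the mean of $\ln|W|$ over $|s|=|\tau|=1$. By Jensen's formula, the mean of $\ln|1-a\tau-bs|$ over $s$ is $\ln\max\{|1-a\tau|,|b|\}$. The mean of this over $\tau$ is at least $\ln\max\{1,|a|,|b|\}$. Summing over the factors and applying Lemma 3.1 gives

$$
\prod_{k<N}\beta_k\le e^{7N}(N+1). \tag{3.5}
$$

*Many returns are needed.* Call a time $k\le N$ *near* if $\|v\|<\delta_0$ at that time. Let $k_j$ be the first near time at which $\xi_{j-1}>\delta_{j-1}/4$. Before $k_j$, the equality $\xi_j=0$ implies $\partial f/\partial\xi_j=0$. So $\xi_j$ stays zero up to and including time $k_j$, or up to time $N$ if $k_j$ does not exist. Since $\xi_T\ne0$ at time $N$, all the $k_j$ exist and $k_1<\dots<k_T<N$.

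For $j<T$, the coordinate $\xi_j$ moves from $0$ to above $\delta_j/4$ between times $k_j$ and $k_{j+1}$. While $|\xi_j|\le\delta_j/4$, we have $|\partial f/\partial\xi_j|\le3\delta_j$. Hence some $k\in[k_j,k_{j+1})$ has $|a_k|\ge1/(12N)$.

Call $[k',k'')$ a *block* if $k'$ and $k''$ are consecutive near times. We have found $T-1$ disjoint blocks, each containing a step with $|a_k|\ge1/(12N)$.

*Each return is expensive.* Take one of these blocks and let $m=k''-k'$. Let $V_k$ be the value of $(N+1)v_{s,\tau}$ at time $k$, and put $\omega_k=\omega(x_k)$. Then

$$
V_{k+1}=\big(1-a_k(\tau+\omega_k)-b_ks\big)V_k-a_k .
$$

Since $\omega_k=0$ for $k'<k<k''$,

$$
V_{k''}=V_{k'}\prod_{k'\le k<k''}\big(1-a_k(\tau+\omega_k)-b_ks\big)+P(s,\tau),
$$

where

$$
P(s,\tau)=-\sum_{k'\le k<k''}a_k\prod_{k<j<k''}(1-a_j\tau-b_js).
$$

Both $|V_{k'}|$ and $|V_{k''}|$ are at most $(N+1)\delta_0$. So on $\Gamma_N^2$,

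$$
|P|\le2(N+1)\delta_0\,6^m\prod_{k'\le k<k''}\beta_k .
$$

On the other hand, telescoping gives $1+\tau P(0,\tau)=\prod_{k'\le k<k''}(1-a_k\tau)$. At $\tau=\mathrm i=\sqrt{-1}$ this yields

$$
|P(0,\mathrm i)|\ge\sqrt{1+(12N)^{-2}}-1\ge\frac1{400N^2}.
$$

By Lemma 3.1,

$$
e^{9m}\prod_{k'\le k<k''}\beta_k\ge\frac1{800(N+1)^3\sqrt\varepsilon}.
$$

Multiply these inequalities over the $T-1$ blocks. Using $\beta_k\ge1$ and (3.5), we obtain

$$
(T-1)\ln\frac1{800(N+1)^3\sqrt\varepsilon}\le16N+\ln(N+1)\le17N .
$$

As $\varepsilon\to0$, the left side is asymptotic to $\ln^2(1/\varepsilon)/(4\ln(1/\gamma))$, and hence to $25N$. This is a contradiction for small $\varepsilon$. □

**Remark 3.2** Theorem 3.2 concerns the iteration (3.4) only. It does not cover momentum, stored multipliers or active projections onto a box. Theorem 3.1 allows all of these, but on a class that includes degenerate nonconvex problems.

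## 4 Conclusion

Under the growth condition (1.2), gradient descent on the objective penalty function solves a constrained minimax problem in $O(\log^2(1/\varepsilon))$ steps with a fixed constraint penalty parameter. The result is local for $C^2$ data and global for convex problems. This order is the best possible for gradient descent on the regular convex class $\mathcal C$, and for all deterministic matrix-free methods on the class $\mathcal D(K)$ of Theorem 3.1.

The optimality concerns the dependence on $\varepsilon$, with the dimension allowed to grow. We have not optimized the dependence on $\sigma,K,H$, and we report no numerical experiments. The parameters $\eta$ and $\alpha$ must lie below problem-dependent thresholds, and their adaptive choice is left open.
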